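\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

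\title{The Gibbs Law of Gradient Descent on the Edge of Stability:\\
A Proof of the Central Flow Expansion in Balanced Valleys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For losses $f=g+\eps h$ with a sharp valley, Berthier (2026) formally expanded gradient descent at the edge of stability as the central flow plus a self-stabilization term of order $\eps^{1/2}$. He assumed that the limit is stable, that the fluctuations are bounded and that their time average exists. We prove the expansion without these assumptions, with any number of eigenvalues at the threshold, along regular arcs of the central flow that satisfy a commutation relation which we call balance. The loss is fixed and may be a polynomial. No noise is added to the iterations; only the initial point is random. The proportion of initial points that fail to follow the flow is exponentially small. The fluctuations are dominated by an explicit Gaussian law, they solve the self-stabilization system in the limit, and their average is the Lagrange multiplier of the flow. Balance holds for every $h$ in Berthier's example with two critical eigenvalues and in a two-layer network. When it holds only approximately, the error is at most proportional to the commutator, uniformly in the dimension of the valley. The proofs rest on one identity: the energy gained by the fluctuations equals the logarithm of the expansion of phase-space volume.
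\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Context.}
When a neural network is trained by gradient descent with learning rate $\eta$, the top eigenvalues of the Hessian typically rise to $2/\eta$ and then stay near this value \cite{cohen21}. Damian, Nichani and Lee \cite{damian} identified the feedback that keeps one eigenvalue there, called self-stabilization. Cohen et al.\ \cite{cohen25} modeled the averaged trajectory by the \emph{central flow}, a gradient flow under a sharpness constraint.

Berthier \cite{berthier} found an asymptotic regime that contains both objects. The loss is $f=g+\eps h$, where $g(x,y)$ is minimal on the valley $\{x=0\}$. His strongest result \cite[Result~6.1]{berthier} is the expansion
\begin{equation}\label{eq:expansion}
x(k)\approx(-1)^k\eps^{1/2}a_1\,,\qquad y(k)\approx y_0(\eps k)+\eps^{1/2}y_1\,.
\end{equation}
Here $y_0$ is the central flow, $(a_1,y_1)$ solves a self-stabilization system in the time $t_2=\eps^{1/2}k$, and the average of $a_1a_1^\top$ over $t_2$ is the Lagrange multiplier $\Sigma$ of the constraint.

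\paragraph{Problem.}
The derivation of \eqref{eq:expansion} is formal. It also takes for granted that $y_0$ obeys the constraint, that $(a_1,y_1)$ stays bounded, and, for the last statement, that the average exists. With one critical eigenvalue, the self-stabilization system conserves an energy with compact level sets, and Triggiano \cite{triggiano} recently used such an energy to prove an averaging theorem. With several critical eigenvalues, which is the usual situation in practice, there can be no such energy in general: the system has solutions with $a_1\neq0$ along which an eigenvalue grows forever (Remark~\ref{rmk:solutions}). Does gradient descent nevertheless obey \eqref{eq:expansion} when no noise pushes it away from these solutions?

\paragraph{Contributions.}
We give a positive answer under a condition that we call \emph{balance}: the Gram operator $K$ of the sharpness constraints should commute with $U\mapsto\Sigma^{-1}U+U\Sigma^{-1}$. We prove the following.
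\begin{itemize}
\item \emph{Leading order} (Theorem~\ref{thm:tracking}). In a ball of radius $\rho$, all initial points but a fraction $O(\eps^{-1}e^{-\rho^2/\eps})$ stay within $O(\rho)$ of the central flow for $T/\eps$ steps. The order of the exponent is optimal (Proposition~\ref{prop:lower}). The theorem only needs the commutator to have norm at most $\rho$.
\item \emph{Self-stabilization system} (Proposition~\ref{prop:gibbs}). The balanced system is a matrix Nos\'e--Hoover thermostat and preserves an explicit Gaussian law. For almost every solution, the average of $a_1a_1^\top$ exists and is a multiplier of the central flow.
\item \emph{Next order} (Theorem~\ref{thm:expansion}). Outside an event of small probability, the law of the fluctuations of gradient descent is bounded by a multiple of this Gaussian law during all $T/\eps$ steps. On the timescale $t_2$, their limit points are solutions of the system and have the predicted average.
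\end{itemize}
The mechanism is simple. Under balance, an orbit can gain energy only by expanding the volume around it by the exponential of this gain. Few orbits can do so, because the available volume is only polynomial in the energy.

\paragraph{Scope.}
Balance is automatic with one critical eigenvalue, and it holds in several natural families with more (Proposition~\ref{prop:examples}). It is still a real restriction: for other losses we obtain an error bound when the commutator is small, but not convergence. Moreover, we start near the edge of stability, and we consider time intervals on which the number of critical eigenvalues is constant.

\paragraph{Outline.}
Sec.~\ref{sec:setting} defines regular and balanced arcs. Sec.~\ref{sec:cf} treats the leading order. Sec.~\ref{sec:system} studies the self-stabilization system, first on an example. Our strongest result is in Sec.~\ref{sec:next}, and Sec.~\ref{sec:related} discusses earlier work. The longer proofs are in the appendix.

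\section{Setting}\label{sec:setting}

We keep the framework of \cite{berthier}. Let $Z=X\oplus^\perp Y$ be a Euclidean space of dimension $n$, with points $z=(x,y)$, and let $g,h$ be smooth functions on $Z$. We study
\[
z(k+1)=z(k)-\eta\nabla f(z(k))\,,\qquad f=g+\eps h\,.
\]
The valley assumption is used only through $\nabla g(0,y)=0$, and only near the curve defined below. We write $S(y)=\nabla_x^2g(0,y)$.

\paragraph{Notations.}
The space $\Sym X$ of symmetric operators carries the trace inner product, and a star denotes an adjoint. For a subspace $C\subset X$, we write $\iota_C$ for the inclusion and $P_C=\iota_C^*$. The slow time $\eps k$, called $t_3$ in \cite{berthier}, is denoted by $t$.

\paragraph{Regular arcs.}
Let $y_0:[0,T]\to Y$ and $\Sigma:[0,T]\to\Sym X$ be smooth maps that solve the central flow equation
\begin{equation}\label{eq:cf}
\partial_ty_0=-\eta\Big[\nabla_yh(0,y_0)+\tfrac12DS(y_0)^*[\Sigma]\Big]\,.
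\end{equation}
Set $z_0=(0,y_0)$. The critical subspace and the linearized constraint are
\[
C(t)=\ker\big(2\Id-\eta S(y_0(t))\big)\,,\qquad
\Psi(t):Y\to\Sym C(t)\,,\quad\Psi[v]=P_C\,DS(y_0)[v]\,\iota_C\,.
\]
We call $(y_0,\Sigma)$ a \emph{regular arc} if, on $[0,T]$,
\begin{enumerate}[label=(R\arabic*)]
\item $0\prec\eta S(y_0)\preccurlyeq2\Id$, and $C$ has constant dimension $r\geq1$;
\item $\Sigma\succcurlyeq0$, and the range of $\Sigma$ is $C$;
\item $\Psi$ has constant rank, and its range $\cU$ contains a positive definite operator.
\end{enumerate}
Condition (R2) is strict complementarity; it lets us view $\Sigma$ as an invertible element of $\Sym C$. Condition (R3) is a constraint qualification. By a partition of unity, it gives a smooth map $e:[0,T]\to Y$ with $\Psi[e]\succcurlyeq\Id_C$. These conditions concern the flow and say nothing about the iterates.

Let $K=\Psi\Psi^*$. Differentiating $(2\Id-\eta S(y_0))c=0$, for a smooth $c(t)\in C(t)$, shows that $\Psi[\partial_ty_0]=0$. Hence
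\begin{equation}\label{eq:multiplier}
K[\Sigma]=-2\Psi[\nabla_yh(0,y_0)]\,.
\end{equation}
When $\Psi$ is onto, this determines $\Sigma$. Conversely, a regular arc starts from every point where $0\prec\eta S\preccurlyeq2\Id$, $C\neq0$, $\Psi$ is onto and the solution of \eqref{eq:multiplier} is positive definite. It is the gradient flow of $\eta h$ on the submanifold where $\dim C=r$, whose tangent space is $\ker\Psi$.

To keep track of constants, we say that a regular arc has \emph{size} $\Lambda\geq2$ if
\begin{itemize}
\item $T$, $\dim X$ and the $C^2$ norms of $\partial_ty_0$, $\Sigma$ and $e$ are at most $\Lambda$;
\item within distance $1/\Lambda$ of the arc, the derivatives of $g$ and $h$ of orders $1$ to $5$ have operator norm at most $\Lambda$;
\item the nonzero eigenvalues of $\eta S(y_0)$, $2\Id-\eta S(y_0)$, $\Sigma$ and $K$ are at least $1/\Lambda$.
\end{itemize}
Every regular arc has a finite size. The size does not bound $\dim Y$.

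\paragraph{Balance.}
Define a positive definite operator $L$ on $\Sym C$, and the \emph{imbalance} $\kappa$, by
\[
L[U]=\tfrac12\big(\Sigma^{-1}U+U\Sigma^{-1}\big)\,,\qquad
\kappa=\max_{t\in[0,T]}\|KL-LK\|\,.
\]
The arc is \emph{balanced} if $\kappa=0$. We will use the identities
\begin{equation}\label{eq:L}
\langle L[U],aa^\top\rangle=\langle\Sigma^{-1}a,Ua\rangle\,,\qquad
\langle L[U],\Sigma\rangle=\Tr U\,.
\end{equation}

\begin{proposition}\label{prop:examples}
A regular arc is balanced in each of the following cases. In the first three, $h$ is arbitrary.
\begin{enumerate}[label=(\roman*)]
\item $r=1$.
\item $S(y)=S_0+\cT y$, where $\cT:Y\to\Sym X$ is linear and $\cT\cT^*=\Id$.
\item $y=W$ is a matrix and $g(x,W)=\frac12\|W\phi(x)\|^2$, where the smooth activation $\phi$ acts entrywise, $\phi(0)=0$ and $\phi'(0)=1$.
\item $\Psi$ is onto, and a group acting orthogonally on $X$ and on $Y$ preserves $g$ and $h$, fixes each $y_0(t)$, and acts irreducibly on each $C(t)$.
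\end{enumerate}
\end{proposition}

\begin{proof}
In (i), $K$ is a scalar. In (ii), $K=\Id$. In (iii), $S=W^\top W$ and $DS\,DS^*[U]=2(SU+US)$, so $K=(8/\eta)\Id$. In (iv), $\Sigma$ commutes with the group because it is the only solution of \eqref{eq:multiplier}. Its eigenspaces in $C$ are then invariant, so $\Sigma$ and $L$ are scalars.
\end{proof}

The codimension-one examples of \cite{berthier} belong to case (i), and its codimension-two example belongs to case (ii).

\section{Convergence to the central flow}\label{sec:cf}

\begin{theorem}\label{thm:tracking}
Consider a regular arc of size $\Lambda$ and imbalance $\kappa$. There exist $M,\rho_*>0$, depending only on $\eta$ and $\Lambda$, with the following property. Assume that
\[
\max\big(\sqrt{n\eps},\,\kappa\big)\leq\rho\leq\rho_*\,,
\]
and draw $z(0)$ uniformly in the ball of center $z_0(0)$ and radius $\rho$. Then, with probability at least $1-T\eps^{-1}e^{-\rho^2/\eps}$,
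\begin{equation}\label{eq:tracking}
\max_{k\leq T/\eps}\|z(k)-z_0(\eps k)\|\leq M\rho\,.
\end{equation}
If $\Psi$ is onto, then on the same event, for all $0\leq k<l\leq T/\eps$,
\begin{equation}\label{eq:covariance}
\Big\|\sum_{j=k}^{l-1}\big(x(j)x(j)^\top-\eps\Sigma(\eps j)\big)\Big\|\leq M\rho\,.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:tracking}.

\paragraph{Balanced arcs.}
Taking $\rho^2=2\eps\log(1/\eps)$ gives the error $O(\sqrt{\eps\log(1/\eps)})$ with probability $1-T\eps$. Then \eqref{eq:covariance} identifies $\Sigma$ with the local average of $xx^\top/\eps$ over any window much longer than $\sqrt{\log(1/\eps)/\eps}$ steps. For convergence alone, very little is needed from the initialization.

\begin{coro}\label{coro:convergence}
Consider a balanced regular arc. Assume that $z(0)\to z_0(0)$ in probability as $\eps\to0$, and that $z(0)$ has a density bounded by $e^{o(1/\eps)}$. Then $\max_{k\leq T/\eps}\|z(k)-z_0(\eps k)\|\to0$ in probability.
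\end{coro}

\begin{proof}
Fix $\rho\leq\rho_*$. The points of the ball of radius $\rho$ that violate \eqref{eq:tracking} have volume $O(\eps^{-1}e^{-\rho^2/\eps})$, hence vanishing probability. As $\rho$ is arbitrary, the claim follows.
\end{proof}

Along such arcs, the convergence and the stability that are assumed in \cite[Result~3.2]{berthier} thus become conclusions.

\paragraph{Wide valleys.}
The constants of Theorem~\ref{thm:tracking} do not depend on $\dim Y$, and the imbalance can be small when $\dim Y$ is large. For instance, fix $X$ and let $S(y)=S_0+\cT y$, where $\cT$ has independent $\mathcal N(0,1/\dim Y)$ entries in orthonormal bases. For every $h$ and every regular arc of size $\Lambda$, we have $\kappa\leq2\Lambda\|\cT\cT^*-\Id\|$, which is of order $(\dim Y)^{-1/2}$ in probability. For large $\dim Y$, the error of the central flow in the limit $\eps\to0$ is therefore at most of this order.

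\paragraph{The exceptional set.}
Some initial points must be discarded, and their proportion in Theorem~\ref{thm:tracking} has the right exponential order.

\begin{proposition}\label{prop:lower}
Consider a regular arc, and assume that $g$ and $h$ are even in $x$. For every $M\geq1$, there exists $M'$ such that, if $\sqrt\eps\leq\rho\leq1/M'$ and $z(0)$ is drawn as in Theorem~\ref{thm:tracking}, then \eqref{eq:tracking} fails with probability at least $e^{-M'\rho^2/\eps}$.
\end{proposition}

This is also proved in Appendix~\ref{app:tracking}.

\section{The self-stabilization system}\label{sec:system}

In this section the slow time $t$ is frozen. By \eqref{eq:multiplier}, the system of \cite[Result~6.1]{berthier} reads
\begin{equation}\label{eq:system}
\partial_{t_2}a=\eta\,Ua\,,\qquad
\partial_{t_2}U=\frac\eta2K[\Sigma-aa^\top]\,,\qquad(a,U)\in C\times\cU\,.
\end{equation}
The divergence of this vector field is $\eta\Tr U$. We write $\langle\,\cdot\,\rangle_{t_2}$ for the limit of the averages over $[0,T_2]$ as $T_2\to\infty$, when it exists.

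\subsection{Minimal example}

In the example of \cite[Fig.~2]{berthier}, $X=\R^2$, the space $Y$ is isometric to $\Sym X$, and $S(y)=y$. Once both eigenvalues are critical, the central flow rests at $(2/\eta)\Id$, with
\[
K=\Id\,,\qquad\Sigma=\begin{pmatrix}4&\sqrt2\\\sqrt2&2\end{pmatrix}.
\]
Let $H=\frac12\langle a,\Sigma^{-1}a\rangle+\Tr(\Sigma^{-1}U^2)$. Along \eqref{eq:system},
\[
\partial_{t_2}H=\eta\langle\Sigma^{-1}a,Ua\rangle+\eta\Tr\big(\Sigma^{-1}U(\Sigma-aa^\top)\big)=\eta\Tr U\,.
\]
So $H-J$ is constant, where $J$ is the logarithm of the Jacobian determinant of the flow. With a single eigenvalue, $J$ is the increment of $\log|a|$, and this identity is the conservation law of \cite{damian}. With several, $J$ need not be a function of the state. We use the identity in another way: it says that the density $e^{-H}$ is invariant.

\subsection{General case}

Let $K^\dagger$ be the pseudo-inverse of $K$, and set
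\begin{equation}\label{eq:H}
G=(K^\dagger)^{1/2}L(K^\dagger)^{1/2}\,,\qquad
H(a,U)=\tfrac12\langle a,\Sigma^{-1}a\rangle+\langle U,G[U]\rangle\,.
\end{equation}
This quadratic form is positive definite on $C\times\cU$. For $U\in\cU$,
\begin{equation}\label{eq:KG}
KG[U]-L[U]=(K^{1/2}L-LK^{1/2})(K^\dagger)^{1/2}[U]\,.
\end{equation}

\begin{proposition}\label{prop:gibbs}
All solutions of \eqref{eq:system} are global. If $KL=LK$, the Gaussian law with density proportional to $e^{-H}$ is invariant. In that case, for Lebesgue-almost every initial condition, $\langle aa^\top\rangle_{t_2}$ exists and, as $T_2\to\infty$,
\[
\|a(T_2)\|+\|U(T_2)\|=O\big(\sqrt{\log T_2}\big)\,,\qquad
K\Big[\frac1{T_2}\int_0^{T_2}aa^\top\diff t_2-\Sigma\Big]=O\Big(\frac{\sqrt{\log T_2}}{T_2}\Big)\,.
\]
\end{proposition}

\begin{proof}
For any $K$, the positive definite form $H^\circ=\frac12\|a\|^2+\langle U,K^\dagger[U]\rangle$ satisfies
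\begin{equation}\label{eq:Hcirc}
\partial_{t_2}H^\circ=\eta\langle\Sigma,U\rangle\,.
\end{equation}
Hence $\sqrt{1+H^\circ}$ is Lipschitz in time, uniformly over solutions, and solutions are global.

If $KL=LK$, then $KG=L$ on $\cU$ by \eqref{eq:KG}, and \eqref{eq:L} gives
\[
\partial_{t_2}H=\eta\langle L[U],aa^\top\rangle+\eta\langle KG[U],\Sigma-aa^\top\rangle=\eta\Tr U\,.
\]
This is the divergence of the vector field, so $e^{-H}$ is invariant by Liouville's theorem. Birkhoff's theorem gives the existence of the average almost everywhere. By invariance, for a large constant $M$, the event $H^\circ>M\log j$ at the integer time $j$ has Gaussian probability $O(j^{-2})$. The Borel--Cantelli lemma and the Lipschitz bound give the first estimate. The second follows by integrating the equation for $U$.
\end{proof}

Two statements hold without balance. The first identifies the average without assuming that the solution is bounded. The second shows that balance is exactly the condition for a Gaussian invariant law.

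\begin{proposition}\label{prop:general}
Let $K\succcurlyeq0$ and $\Sigma\succ0$ be arbitrary, and $\cU=\im K$.
\begin{enumerate}[label=(\roman*)]
\item For almost every initial condition of \eqref{eq:system}, if $\langle aa^\top\rangle_{t_2}$ exists, then $K[\langle aa^\top\rangle_{t_2}]=K[\Sigma]$.
\item If \eqref{eq:system} preserves a nondegenerate Gaussian law, then there exists $\Sigma'\succ0$ such that $K[\Sigma']=K[\Sigma]$ and the operator $L'$ associated with $\Sigma'$ commutes with $K$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:general}.

\begin{remark}\label{rmk:solutions}
Take $\eta=1$, $K=2\Id$, $\Sigma=\Id$ and $r\geq2$, and let $e_1,\dots,e_r$ be an orthonormal basis of $C$. If $U$ is diagonal and $a$ is a multiple of $e_1$, they remain so, and $U_{22}$ grows linearly. Thus ``almost every'' cannot be replaced by ``every''.

Whether solutions are periodic is left open in \cite[App.~C]{berthier}. Even bounded ones need not be. Let $r=4$, let $Ne_i=\sqrt{(4-i)/2}\,e_{i+1}$ for $i\leq3$ and $Ne_4=0$, and set $\Omega=N-N^\top$ and $U_0=N+N^\top$. Then $\Omega e_1=U_0e_1$ and $\Omega U_0-U_0\Omega=\Id-4e_1e_1^\top$. Therefore
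\[
a=2\exp(t_2\Omega)e_1\,,\qquad U=\exp(t_2\Omega)\,U_0\exp(-t_2\Omega)
\]
solves \eqref{eq:system}. The frequencies of $\Omega$ satisfy $\omega^2=(3\pm\sqrt6)/2$, so their ratio is the irrational number $\sqrt2+\sqrt3$. Both appear in $a$, because $e_1$ is cyclic for $\Omega$.
\end{remark}

\section{The next-order term}\label{sec:next}

We return to gradient descent. Let $\Pi(t)$ be the orthogonal projector onto $\ker\Psi(t)$. On $C(t)\times Y$, define the energy and the \emph{Gibbs law}
\begin{equation}\label{eq:E}
E_t(a,v)=H(a,\Psi[v])+\tfrac12\|\Pi v\|^2\,,\qquad
\gamma_t\propto e^{-E_t(a,v)}\,\diff a\,\diff v\,.
\end{equation}
Under the probability measure $\gamma_t$, the vector $a$ is centered Gaussian with covariance $\Sigma(t)$.

\begin{theorem}\label{thm:expansion}
Consider a balanced regular arc. Let $z(0)=z_0(0)+\eps^{1/2}\zeta$, where $\zeta$ has an arbitrary density that does not depend on $\eps$. Set $y_1(k)=\eps^{-1/2}(y(k)-y_0(\eps k))$. There exist $\theta\in(0,1)$ and random vectors $a_1(k)\in C(\eps k)$ with the following properties.
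\begin{enumerate}[label=(\roman*)]
\item For every $\delta>0$, there exist $M_\delta$ and, for all small $\eps$, an event $\cA$ of probability at least $1-\delta$ on which, for all $k\leq T/\eps$,
\begin{equation}\label{eq:uniform}
\begin{gathered}
\|x(k)-(-1)^k\eps^{1/2}a_1(k)\|\leq M_\delta\big(\eps\log(1/\eps)+\eps^{1/2}\theta^k\big)\,,\\
\|a_1(k)\|^2+\|y_1(k)\|^2\leq M_\delta\log(1/\eps)\,.
\end{gathered}
\end{equation}
Moreover, for all $k\leq T/\eps$ and all Borel sets $\mathcal D$,
\begin{equation}\label{eq:domination}
\Prob\big(\cA\cap\{(a_1(k),y_1(k))\in\mathcal D\}\big)\leq M_\delta\,\gamma_{\eps k}(\mathcal D)\,.
\end{equation}
\item Fix $t\in[0,T)$ and interpolate linearly in $k$. As $\eps\to0$, the processes
\[
t_2\mapsto(a_1,y_1)\big(\lfloor t/\eps\rfloor+\eps^{-1/2}t_2\big)\,,\qquad t_2\geq0\,,
\]
stopped at $k=\lfloor T/\eps\rfloor$, are tight for locally uniform convergence. Every limit in law almost surely solves
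\begin{equation}\label{eq:lifted}
\partial_{t_2}a_1=\eta\,\Psi[y_1]a_1\,,\qquad
\partial_{t_2}y_1=\frac\eta2\Psi^*[\Sigma-a_1a_1^\top]\,,
\end{equation}
with coefficients frozen at $t$. In particular, $(a_1,\Psi[y_1])$ solves \eqref{eq:system}.
\item For every such limit, almost surely, $\langle a_1a_1^\top\rangle_{t_2}$ exists and satisfies $\Psi^*[\langle a_1a_1^\top\rangle_{t_2}]=\Psi^*[\Sigma(t)]$. It is thus a multiplier in \eqref{eq:cf}, equal to $\Sigma(t)$ if $\Psi$ is onto.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:expansion}. Along balanced regular arcs, this establishes the expansion of \cite[Result~6.1]{berthier}.

The bound \eqref{eq:domination} has no counterpart in the formal theory. It shows that, at each given step, $(a_1,y_1)$ is bounded in probability, with no logarithmic factor. It also prevents concentration on a null set. Hence the fluctuations are of order exactly $\eps^{1/2}$, and they cannot collapse onto a given equilibrium or cycle of \eqref{eq:system} in finite slow time.

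Finally, a Taylor expansion and \eqref{eq:uniform} give the formula of \cite[Cor.~6.2]{berthier} for the loss: on $\cA$, uniformly in $\log(1/\eps)\leq k\leq T/\eps$,
\[
f(z(k))=g(z_0(0))+\eps\Big(h(z_0(\eps k))+\frac{\|a_1(k)\|^2}\eta\Big)+o(\eps)\,.
\]

\section{Related work}\label{sec:related}

\paragraph{Analyses of the edge of stability.}
The regime $f=g+\eps h$, the system \eqref{eq:system} and the statement that we set out to prove are due to Berthier \cite{berthier}. The closest rigorous results concern one critical eigenvalue. Damian et al.\ \cite{damian} couple gradient descent with a constrained trajectory and an oscillating correction. Triggiano \cite[Thm.~4.1]{triggiano} proves convergence to a central flow over macroscopic times, for a structured class of losses with one fixed unstable direction, starting on the edge of stability. Here the critical subspace has any dimension and may rotate, and other sharp directions are allowed. MacDonald et al.\ \cite{macdonald25,macdonald26} analyze large steps near a manifold of minimizers through normal forms, in a situation that corresponds to $h=0$. Other continuous-time models, and their relation to the central flow, are studied in \cite{marion,regis}.

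\paragraph{Delayed instability.}
Our initialization near the edge has a reason. An orbit that first spends a slow time of order one in the stable region can overshoot the threshold by an amount of order one, as observed in \cite[Rmk.~4.3]{berthier}. This is the classical delayed loss of stability \cite{neishtadt,baesens}. Regis and Chewi \cite{regis} report that rounding errors shorten this delay in experiments. Our results concern exact arithmetic.

\paragraph{Thermostats and volume arguments.}
A friction coefficient driven by the gap between an observed and a target second moment is the thermostat of Nos\'e \cite{nose} and Hoover \cite{hoover}, which is also used in Bayesian sampling \cite{ding}. The invariance computation in Proposition~\ref{prop:gibbs} is a matrix version of Hoover's. What we add is the identification with self-stabilization, and the commutation condition that an anisotropic temperature $\Sigma$ requires. Averaging for most initial conditions by means of Liouville measure goes back to Anosov \cite{anosov} and Kasuga \cite{kasuga}. Exponential bounds obtained from a change of variables also underlie the fluctuation relations of statistical mechanics \cite{evans,jarzynski}. The invariant cones and the removal of quadratic terms at a flip bifurcation, used in Appendix~\ref{app:estimates}, are standard tools.

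\section{Conclusion}

With several eigenvalues at the edge of stability, the conserved energy of self-stabilization is lost. Under balance, an invariant Gaussian law takes its place, and this suffices to prove both terms of the expansion for gradient descent without noise.

We leave three questions open. Does Corollary~\ref{coro:convergence} hold for unbalanced arcs? What happens when an eigenvalue joins or leaves the critical subspace? Can the logarithm be removed from the second bound in \eqref{eq:uniform} when $r\geq2$? By Proposition~\ref{prop:general}(ii), the first question cannot be settled with a Gaussian invariant law.

\newpage
\appendix
\begin{center}\textsc{\Huge Appendix}\end{center}
\addtocontents{toc}{\protect\setcounter{tocdepth}{-1}}

\noindent
Throughout, we replace $(g,h)$ by $(\eta g,\eta h)$ and take $\eta=1$. This does not change the iterates, $y_0$, $\Sigma$ or $E_t$. It changes $\Lambda$ and $\kappa$ by factors that depend only on $\eta$.

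\section{Energy and volume along the iterates}\label{app:estimates}

Here the arc is regular but not necessarily balanced. The constants in $O(\cdot)$ and $\lesssim$ depend only on $\Lambda$.

\subsection{One step in adapted coordinates}

Write $y=y_0(t)+v$ with $\|v\|\leq2\rho_0$, where $\rho_0$ is small in terms of $\Lambda$. Let $P(t,v)$ be the spectral projector of $S(y)$ on its $r$ largest eigenvalues, and let $P_t=P(t,0)$. We use the classical frames of \cite{kato}. Choose an isometry $R_0:\R^{\dim X}\to X$ whose first $r$ columns span $C(0)$, and solve $\partial_tR_t=[\partial_tP_t,P_t]R_t$. Let $R(t,v)$ be $R_t$ multiplied on the left by the orthogonal polar factor of
\[
P(t,v)P_t+(\Id-P(t,v))(\Id-P_t)\,.
\]
Then $R(t,v)$ is an isometry whose first $r$ columns span the range of $P(t,v)$. By the spectral gap, its derivatives up to order three are $O(1)$. We have
\[
R^\top S(y)R=\diag\big(2\Id+A(t,v),\ \Id-B(t,v)\big)\,,\qquad\|B\|\leq\theta:=1-\frac1{2\Lambda}\,.
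\]
We identify $C(t)$ with $\R^r$ through $R_t$. Since $S(y_0)-2\Id$ vanishes on $C(t)$,
\begin{equation}\label{eq:A}
A(t,v)=\Psi[v]+O(\|v\|^2)\,.
\end{equation}
With this identification, $\Psi$, $\Sigma^{\pm1}$, $K^\dagger$, $G$ and $\Pi$ are $O(1)$ and $O(1)$-Lipschitz in $t$. Moreover,
\[
\|a\|^2+\|v\|^2\lesssim E_t(a,v)\lesssim\|a\|^2+\|v\|^2\,.
\]

At time $t$, the coordinates of $z=(x,y)$ are $(a,b,v)$, where $\xi=(a,b)=R(t,v)^\top x$ and $a\in\R^r$. The component $b$ is absent if $r=\dim X$. We have $\|(a,b,v)\|=\|z-z_0(t)\|$, and the change of coordinates preserves volume by Fubini's theorem. Errors are measured by
\[
w=\eps+\|\xi\|^2\,,\qquad m=w+\|b\|\,,\qquad d=\big(w+\|v\|^2\big)^{1/2}\,.
\]
Note that $\eps\leq w\leq\min(m,d^2)$, and that $m\leq2d$ when $d\leq1$. Also,
\begin{equation}\label{eq:x}
x=\iota_Ca+O(\|b\|+\|\xi\|\|v\|)\,,\qquad xx^\top=\iota_Caa^\top P_C+O(md)\,.
\end{equation}
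A superscript $+$ denotes the coordinates of $z-\nabla f(z)$ at time $t+\eps\leq T$.

\begin{lem}\label{lem:step}
If $\rho_0$ is small enough and $d\leq\rho_0$, then $d^+\leq2d$ and
\[
a^+=-a-Aa+N_a\,,\qquad b^+=Bb+N_b\,,\qquad v^+=v+N_v\,,
\]
where $N=(N_a,N_b,N_v)$ satisfies $\|N\|+\|\partial_vN\|\lesssim w$ and $\|\partial_\xi N\|\lesssim\sqrt w$. Moreover,
\begin{gather}
N_a=q_t[a,a]+\eps c_t+O(md)\,,\qquad
\partial_aN_a=2q_t[a,\cdot\,]+O(m+d^2)\,,\label{eq:Na}\\
N_v=\tfrac12\Psi^*[\eps\Sigma-aa^\top]+O(md)\,,\label{eq:Nv}
\end{gather}
where the symmetric bilinear map $q_t$ and the vector $c_t$ are $O(1)$ and $O(1)$-Lipschitz in $t$.
\end{lem}

\begin{proof}
The three equations define $N$ as a function of $(t,\eps,\xi,v)$ whose derivatives up to order three are $O(1)$. Since $\nabla g(0,y)=0$ for all nearby $y$, the Hessian of $g$ at $(0,y)$ is $\diag(S(y),0)$. Hence $N$ and $\partial_\xi N$ vanish at $(\eps,\xi)=(0,0)$, for all $(t,v)$. Taylor's formula in $(\eps,\xi)$ gives the first bounds, and these give $d^+\leq d+O(d^2)$.

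Expanding one order further,
\[
N_a=q(t,v)[\xi,\xi]+\eps c(t,v)+O(w^{3/2})\,,\qquad
\partial_\xi N_a=2q(t,v)[\xi,\cdot\,]+O(w)\,.
\]
Replacing $v$ by $0$ and $\xi$ by $(a,0)$ costs $O(w\|v\|+\|b\|\|\xi\|)$ in the first formula and $O(\|\xi\|\|v\|+\|b\|)$ in the second. This proves \eqref{eq:Na}. Finally,
\[
N_v=-\tfrac12DS(y_0)^*[xx^\top]-\eps\nabla_yh(0,y_0)-\eps\,\partial_ty_0+O(wd)\,,
\]
and \eqref{eq:Nv} follows from \eqref{eq:cf} and \eqref{eq:x}.
\end{proof}

\subsection{Summing over the steps}

An integer subscript $j$ now indicates evaluation at the iterate $z(j)$ and at time $\eps j$. For instance, $E_j=E_{\eps j}(a_j,v_j)$ and $U_j=\Psi(\eps j)[v_j]$. Fix $\rho_1\leq\rho_0$. It will be decreased finitely many times in terms of $\Lambda$, and the implied constants do not depend on it. For $1\leq k\leq T/\eps$, let $\Omega_k$ be the open set of initial points such that $d_j<\rho_1$ for all $j<k$. On $\Omega_k$, Lemma~\ref{lem:step} gives $d_k\leq2\rho_1$ and
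\begin{equation}\label{eq:b}
\|b_j\|\lesssim\theta^j\|b_0\|+\sum_{i<j}\theta^{j-i}w_i\,,\qquad j\leq k\,.
\end{equation}

The first estimate shows that the weights $m_j$ have a bounded sum, even if the oscillations are much larger than $\eps^{1/2}$.

\begin{lem}\label{lem:sum}
On $\Omega_k$, we have $\sum_{j<k}m_j\lesssim1$.
\end{lem}

\begin{proof}
By \eqref{eq:Nv},
\begin{equation}\label{eq:e}
\langle e_{j+1},v_{j+1}\rangle-\langle e_j,v_j\rangle
=\tfrac12\langle\Psi_j[e_j],\eps\Sigma_j-a_ja_j^\top\rangle+O(m_jd_j)\,.
\end{equation}
Since $\Psi[e]\succcurlyeq\Id$, summing gives $\sum\|a_j\|^2\lesssim1+\rho_1\sum m_j$. As $\|b_j\|^2\leq\rho_1m_j$, the same bound holds for $\sum w_j$. By \eqref{eq:b}, it holds for $\sum\|b_j\|$ as well. Thus $\sum m_j\lesssim1+\rho_1\sum m_j$, and we take $\rho_1$ small.
\end{proof}

\begin{lem}[Energy]\label{lem:energy}
On $\Omega_k$,
\[
E_k-E_0=\eps\sum_{j<k}\Tr U_j+O\Big(d_0^3+d_k^3+\sum_{j<k}m_jd_j(d_j+\kappa)\Big)\,.
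\]
\end{lem}

\begin{proof}
Consider one step. Set $U=\Psi[v]$ and
\[
\tilde a=a-\tfrac12\big(q_t[a,a]+\eps c_t\big)=a+O(w)\,.
\]
As $a^+=-a+O(d\|a\|+w)$, we have
\[
q_{t+\eps}[a^+,a^+]+\eps c_{t+\eps}=q_t[a,a]+\eps c_t+O(md)\,.
\]
With \eqref{eq:Na}, this yields
\begin{equation}\label{eq:atilde}
\tilde a^+=-\tilde a-Aa+O(md)\,.
\end{equation}
We compare $E_{t+\eps}(\tilde a^+,v^+)$ with $E_t(\tilde a,v)$. Replacing $t+\eps$ by $t$ in the coefficients costs $O(\eps d^2)$. By \eqref{eq:atilde}, \eqref{eq:A} and \eqref{eq:L}, the term $\frac12\langle\tilde a,\Sigma^{-1}\tilde a\rangle$ increases by
\[
\langle\Sigma^{-1}\tilde a,Aa\rangle+O\big(d^2\|a\|^2+md^2\big)=\langle L[U],aa^\top\rangle+O(md^2)\,.
\]
By \eqref{eq:Nv} and $\Pi\Psi^*=0$, the terms in $v$ increase by
\[
2\langle G[U],\Psi[N_v]\rangle+\langle\Pi v,N_v\rangle+O(w^2)
=\langle KG[U],\eps\Sigma-aa^\top\rangle+O(md^2)\,.
\]

In an eigenbasis of $K$, with eigenvalues $\lambda_i$, the entry $(i,j)$ of $K^{1/2}L-LK^{1/2}$ vanishes if $\lambda_i=\lambda_j=0$. Otherwise, it is the entry of $KL-LK$ divided by $\sqrt{\lambda_i}+\sqrt{\lambda_j}\geq\Lambda^{-1/2}$. So \eqref{eq:KG} gives $KG[U]=L[U]+O(\kappa d)$. Adding the two increments and using \eqref{eq:L},
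\[
E_{t+\eps}(\tilde a^+,v^+)-E_t(\tilde a,v)=\eps\Tr U+O\big(md(d+\kappa)\big)\,.
\]
We sum over the steps, and use $E_t(\tilde a,v)=E_t(a,v)+O(d^3)$ at both ends.
\end{proof}

The Jacobian of gradient descent on all of $Z$ is dominated by the contraction of $b$. We therefore measure volume only in the variables $u=(a,v)\in\R^r\times Y$.

\begin{lem}[Volume]\label{lem:volume}
For each fixed $b_0$, the map $u_0\mapsto u_k$ is an injective local diffeomorphism on the corresponding slice of $\Omega_k$. The quantity $J_k=\log|\det(\partial u_k/\partial u_0)|$ satisfies
\[
J_k=\sum_{j<k}\Tr U_j+O\Big(n+\sum_{j<k}d_j^2\Big)\,.
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:step}, the blocks of the derivative of $(u,b)\mapsto(u^+,b^+)$ satisfy
\[
F_{uu}=\begin{pmatrix}-\Id-A+\partial_aN_a&O(\sqrt w)\\O(\sqrt w)&\Id+O(w)\end{pmatrix},\qquad
\|F_{ub}\|+\|F_{bu}\|\lesssim\sqrt w\,,\qquad\|F_{bb}\|\leq\theta+O(\sqrt w)\,.
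\]

\emph{Injectivity.} On the convex set $\{d<\rho_1\}$, the block $F_{uu}$ is within $O(\rho_1)$ of the fixed isometry $\diag(-\Id,\Id)$. Let two points of this set differ by $(\delta u,\delta b)$, with $\|\delta b\|\leq\|\delta u\|$. Integrating the derivative along the segment between them gives, for small $\rho_1$,
\[
\|\delta u^+\|\geq(1-O(\rho_1))\|\delta u\|\,,\qquad
\|\delta b^+\|\leq(\theta+O(\rho_1))\|\delta u\|\leq\|\delta u^+\|\,.
\]
Two distinct points of a slice have $\delta b_0=0$ and $\delta u_0\neq0$. By induction, $\delta u_k\neq0$.

\emph{Slope of the image.} The same inequalities hold for tangent vectors. So $\partial u_j/\partial u_0$ is invertible, and $\Gamma_j=(\partial b_j/\partial u_0)(\partial u_j/\partial u_0)^{-1}$ has norm at most $1$. We have $\Gamma_0=0$ and
\[
\Gamma_{j+1}=(F_{bu}+F_{bb}\Gamma_j)(F_{uu}+F_{ub}\Gamma_j)^{-1}\,,\qquad
\|\Gamma_{j+1}\|\leq\tfrac{1+\theta}2\|\Gamma_j\|+O(\sqrt{w_j})\,.
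\]
Young's convolution inequality and Lemma~\ref{lem:sum} give $\sum_{j<k}\|\Gamma_j\|^2\lesssim\sum_{j<k}w_j\lesssim1$.

\emph{Determinant.} With $J_0=0$, the chain rule gives
\[
J_{j+1}-J_j=\log|\det(F_{uu}+F_{ub}\Gamma_j)|=\log|\det F_{uu}|+O\big(n\sqrt{w_j}\|\Gamma_j\|\big)\,.
\]
These errors sum to $O(n)$ by the Cauchy--Schwarz inequality. Let $\mu_t(a)=2\Tr q_t[a,\cdot\,]$. Taking the Schur complement of the lower right block of $F_{uu}$, and using \eqref{eq:A} and \eqref{eq:Na},
\begin{align*}
\log|\det F_{uu}|&=\log\det\big(\Id+A-\partial_aN_a+O(w)\big)+O(nw)\\
&=\Tr U-\mu_t(a)+O(nm+d^2)\,.
\end{align*}
The terms $nm_j$ sum to $O(n)$. Finally, $\mu_t$ is linear and $a_{j+1}=-a_j+O(d_j^2)$, so $\mu_j(a_j)+\mu_{j+1}(a_{j+1})=O(d_j^2)$. Grouping consecutive terms gives $\sum_{j<k}\mu_j(a_j)=O(1+\sum_{j<k}d_j^2)$.
\end{proof}

Since $\eps\leq m_j$, Lemmas~\ref{lem:energy} and~\ref{lem:volume} combine into the discrete form of the identity of Sec.~\ref{sec:system}. On $\Omega_k$,
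\begin{equation}\label{eq:key}
E_k-E_0=\eps J_k+O\Big(n\eps+d_0^3+d_k^3+\sum_{j<k}m_jd_j(d_j+\kappa)\Big)\,.
\end{equation}
Let $p=r+\dim Y$, so that $b$ has dimension $n-p\leq\Lambda$. We change variables on each slice, which Lemma~\ref{lem:volume} allows, and integrate over $b_0$. For every Borel function $\varphi\geq0$ and every $s>0$, this gives
\begin{equation}\label{eq:liouville}
\int_{\Omega_k\cap\{\|b_0\|\leq s\}}e^{J_k}\varphi(u_k)\,\diff z(0)\leq(2s)^{n-p}\int\varphi(u)\,\diff u\,.
\end{equation}

\section{Proofs of Theorem~\ref{thm:tracking} and Proposition~\ref{prop:lower}}\label{app:tracking}

\begin{proof}[Proof of Theorem~\ref{thm:tracking}]
Below, $M_1,M_2,M_3$ depend only on $\Lambda$.

\emph{The exceptional set.} We apply \eqref{eq:liouville} with $s=\rho$ and $\varphi=\exp(-E_{\eps k}/(2\eps))$, whose integral is at most $(M_1\eps)^{p/2}$. The initial ball contains a cube of volume $(2\rho/\sqrt n)^n$. Since $n\eps\leq\rho^2$ and $n-p\leq\Lambda$,
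\[
\E\big[\mathbf 1_{\Omega_k}e^{J_k-E_k/(2\eps)}\big]
\leq\Big(\frac{M_1n\eps}{4\rho^2}\Big)^{p/2}n^{(n-p)/2}\leq e^{M_2n}\leq e^{M_2\rho^2/\eps}\,.
\]
By Markov's inequality and a union bound, the following holds with probability at least $1-T\eps^{-1}e^{-\rho^2/\eps}$:
\begin{equation}\label{eq:good}
\eps J_k\leq\tfrac12E_k+(M_2+1)\rho^2\quad\text{for every $1\leq k\leq T/\eps$ such that $z(0)\in\Omega_k$.}
\end{equation}

\emph{Tracking.} Assume \eqref{eq:good}, and let $z(0)\in\Omega_k$. We insert \eqref{eq:good} into \eqref{eq:key} and move $E_k/2$ to the left. We have $d_0^2\leq2\rho^2$, $d_k^2\lesssim\eps+E_k$, $d_k\leq2\rho_1$ and $\kappa d_j\leq\rho^2+d_j^2$. With Lemma~\ref{lem:sum}, we obtain
\[
d_k^2\lesssim\rho^2+\rho_1d_k^2+\sum_{j<k}m_jd_j^2\,.
\]
For small $\rho_1$, the middle term is absorbed. The same inequality holds at all earlier steps, because the sets $\Omega_k$ decrease. The discrete Gronwall lemma and Lemma~\ref{lem:sum} give $d_k\leq M_3\rho$, where we may assume $M_3\geq2$.

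Choose $\rho_*<\rho_1/M_3$. Then $z(0)\in\Omega_1$, and $z(0)\in\Omega_k$ implies $z(0)\in\Omega_{k+1}$ whenever $k+1\leq T/\eps$. By induction, \eqref{eq:tracking} holds.

\emph{Covariance.} If $\Psi$ is onto, \eqref{eq:Nv} and \eqref{eq:x} give
\[
x(j)x(j)^\top-\eps\Sigma(\eps j)=-2\,\iota_C\big(K^{-1}\Psi[v_{j+1}-v_j]\big)P_C+O(m_jd_j)\,,
\]
with coefficients taken at time $\eps j$. These coefficients are bounded and Lipschitz in time, so a summation by parts bounds the sum of the main terms by $O(\rho)$. The errors sum to $O(\rho)$ by Lemma~\ref{lem:sum}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $k=\lceil17\Lambda^2M\rho/\eps\rceil$, which is at most $T/\eps$ for small $\rho$. Consider an orbit that satisfies \eqref{eq:tracking}, so that $d_j\leq2M\rho$. By evenness, $\nabla_xh(0,y)=0$, and therefore $\|x(j+1)\|\leq(1+O(d_j))\|x(j)\|$. Over $k$ steps, $\|x\|$ grows by a factor at most $e^{M_4\rho^2/\eps}$, where $M_4$ depends on $M$ and $\Lambda$.

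Suppose that $\|x(0)\|\leq s\rho$, where $s=e^{-(M_4+\Lambda)\rho^2/\eps}$. Then, for $j\leq k$,
\[
\|x(j)\|^2\leq\rho^2e^{-2\Lambda\rho^2/\eps}\leq\frac\eps{2\Lambda}\,,\qquad\text{so}\qquad
\eps\Sigma_j-a_ja_j^\top\succcurlyeq\frac\eps{2\Lambda}\Id\,.
\]
By \eqref{eq:b}, $\sum_{j<k}m_j\lesssim\sqrt\eps+\eps k\lesssim\eps k$. Summing \eqref{eq:e} gives, for small $\rho$,
\[
2\Lambda M\rho\geq\langle e_k,v_k\rangle-\langle e_0,v_0\rangle
\geq\eps k\Big(\frac1{4\Lambda}-O(M\rho)\Big)\geq\frac{\eps k}{8\Lambda}\,.
\]
This contradicts the choice of $k$. So \eqref{eq:tracking} fails whenever $\|x(0)\|\leq s\rho$. This event contains the image of the ball under $(x,y)\mapsto(sx,y)$, so its probability is at least $s^{\dim X}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:general}}\label{app:general}

We write $\tau$ for $t_2$.

\paragraph{Item (i).}
Suppose that the average exists and that $W=\frac12K[\Sigma-\langle aa^\top\rangle_{t_2}]$ is nonzero. Then $U(\tau)/\tau\to W$, and \eqref{eq:Hcirc} gives $H^\circ/\tau^2\to\frac12\langle\Sigma,W\rangle$. Hence $\|a\|^2/\tau^2$ converges. Its limit is $0$, because $\|a\|^2$ has a finite average. It follows that $\frac12\langle\Sigma,W\rangle=\langle W,K^\dagger[W]\rangle>0$, so $W$ has a positive eigenvalue.

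Now fix any $W_0\in\cU$ with largest eigenvalue $\lambda>0$. Consider the symmetric operator $\mathcal W(a,U)=(W_0a,0)$ on $C\times\cU$, and let $\lambda'\in[0,\lambda)$ be its next distinct eigenvalue. For $\beta>0$ and an integer $l\geq1$, consider the solutions such that
\begin{equation}\label{eq:ray}
\|a(\tau)\|+\|U(\tau)-\tau W_0\|\leq\beta\tau\qquad\text{for all }\tau\geq l\,.
\end{equation}
The difference $\Delta$ of two of them satisfies $\partial_\tau\Delta=\tau(\mathcal W+O(\beta))\Delta$, with a constant that depends on $K$. Write $\Delta=\Delta_++\Delta_-$, where $\Delta_+$ is the projection on the top eigenspace of $\mathcal W$, and let $\chi=\|\Delta_+\|^2-\|\Delta_-\|^2$. If $\beta=\beta(W_0)$ is small enough,
\[
\partial_\tau\chi\geq\tau(\lambda+\lambda')\chi+\tau\big(\lambda-\lambda'-O(\beta)\big)\|\Delta\|^2\geq\tau(\lambda+\lambda')\chi\,.
\]
Since $\Delta=O(\tau)$, this forces $\chi(l)\leq0$. So the values at time $l$ of the solutions \eqref{eq:ray} lie on a Lipschitz graph of positive codimension. They form a null set, and so do their initial conditions.

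Countably many open balls of center $W_0$ and radius $\beta(W_0)$ cover the elements of $\cU$ that have a positive eigenvalue. Each solution of the first paragraph satisfies \eqref{eq:ray} for one of these centers and some $l$. This proves (i).

\paragraph{Item (ii).}
Write the invariant density as $e^{-\mathcal H}$, where $\mathcal H$ is a polynomial of degree two. Its parts that are quadratic in $a$ alone and in $U$ alone are $\frac12\langle a,\Sigma'^{-1}a\rangle$ and $\langle U,G'[U]\rangle$, with $\Sigma'\succ0$ and $G'$ symmetric on $\cU$. Invariance is the polynomial identity $\partial_\tau\mathcal H=\Tr U$. Its terms of bidegrees $(2,1)$ and $(0,1)$ in $(a,U)$ give
\[
KG'[U]=L'[U]\,,\qquad\langle KG'[U],\Sigma\rangle=\Tr U\,,\qquad U\in\cU\,.
\]
By the first relation, the symmetric invertible operator $L'$ preserves $\cU$, hence also $\ker K$. On $\cU$, the operator $L'K=KG'K$ is symmetric, so it equals $KL'$. On $\ker K$, both products vanish. By the second relation and \eqref{eq:L}, $\Sigma-\Sigma'$ is orthogonal to $L'[\cU]=\cU$, that is, $K[\Sigma']=K[\Sigma]$. \qed

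\section{Proof of Theorem~\ref{thm:expansion}}\label{app:expansion}

Constants, including $M$, may now depend on the arc, on $n$, on $\delta$ and on the density $\pi$ of $\zeta$, but not on $\eps$ or $k$. Let $\ell=\log(1/\eps)$. We set $a_1(k)=(-1)^k\eps^{-1/2}a_k$, viewed in $C(\eps k)$, if $\|v_k\|\leq\rho_0$, and $a_1(k)=0$ otherwise.

\paragraph{Uniform bounds.}
Choose $s$ such that $\cA_0=\{\|\zeta\|\leq s,\ \pi(\zeta)\leq s\}$ has probability at least $1-\delta/3$. On $\cA_0$, the law of $z(0)$ is at most $s\eps^{-n/2}$ times Lebesgue measure. Apply Theorem~\ref{thm:tracking} with $\rho^2=2\eps\ell$, and let $\cA_1$ be the part of $\cA_0$ on which \eqref{eq:tracking} holds. For small $\eps$,
\[
\Prob(\cA_0\setminus\cA_1)\leq s\eps^{-n/2}(2\rho)^nT\eps\leq\delta/3\,.
\]
On $\cA_1$, the initial point belongs to every $\Omega_k$, and \eqref{eq:b} gives
\begin{equation}\label{eq:rough}
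d_k^2\lesssim\eps\ell\,,\qquad m_k\lesssim\eps^{1/2}\theta^k+\eps\ell\,.
\end{equation}
With \eqref{eq:x}, this proves \eqref{eq:uniform} on $\cA_1$.

\paragraph{Domination.}
We work on $\cA_1$. Define
\[
H_k=E_k/\eps\,,\qquad Q_k=\eps^{-1}\sum_{j<k}m_jd_j^2\,,\qquad V_k=1+\max(J_k-H_k/2,\,0)\,.
\]
We have $\kappa=0$, $H_0\lesssim1$ and $d_k^3\lesssim\eps$. So \eqref{eq:key} and \eqref{eq:liouville} become
\begin{equation}\label{eq:two}
|H_k-J_k|\lesssim1+Q_k\,,\qquad
\E\big[\mathbf 1_{\cA_1}e^{J_k}\varphi(\eps^{-1/2}u_k)\big]\lesssim\int\varphi(u)\,\diff u\,.
\end{equation}
Both also hold for $k=0$. Taking $\varphi=\exp(-E_{\eps k}/2)$ gives $\E[\mathbf 1_{\cA_1}e^{V_k}]\lesssim1$.

We now bound $Q_k$ uniformly in $k$. Since $J_k\leq V_k+H_k/2$, the first part of \eqref{eq:two} gives
\begin{equation}\label{eq:dVQ}
d_k^2/\eps\lesssim1+H_k\lesssim V_k+Q_k\,.
\end{equation}
Thus $Q_{k+1}\leq(1+Mm_k)Q_k+Mm_kV_k$, and Lemma~\ref{lem:sum} yields $Q_k\lesssim\sum_{j<k}m_jV_j$. Next, $w_i\leq d_i^2$ and $Q$ is nondecreasing, so \eqref{eq:b} and \eqref{eq:dVQ} give
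\[
m_j\lesssim\eps^{1/2}\theta^j+\eps\sum_{i\leq j}\theta^{j-i}V_i+\eps Q_j\,.
\]
Therefore
\[
Q_k\lesssim\Xi+\eps\sum_{j<k}V_jQ_j\,,\qquad\text{where}\qquad
\Xi=\sum_{j\leq T/\eps}V_j\Big(\eps^{1/2}\theta^j+\eps\sum_{i\leq j}\theta^{j-i}V_i\Big)\,.
\]
As $V_j\geq1$, we have $\eps\sum_jV_j\leq\Xi$. Gronwall's lemma gives $Q_k\leq M\Xi e^{M\Xi}$ for all $k\leq T/\eps$.

The second moments of the variables $\mathbf 1_{\cA_1}V_j$ are bounded, so $\E[\mathbf 1_{\cA_1}\Xi]\lesssim1$. By Markov's inequality, for a large constant $M'$, the event $\cA=\cA_1\cap\{\Xi\leq M'\}$ has probability at least $1-\delta$. On $\cA$, we have $|H_k-J_k|\lesssim1$ for all $k$. The second part of \eqref{eq:two}, with $\varphi=\mathbf 1_{\mathcal D}\exp(-E_{\eps k})$, then gives
\[
\Prob\big(\cA\cap\{\eps^{-1/2}u_k\in\mathcal D\}\big)
\lesssim\E\big[\mathbf 1_{\cA_1}e^{J_k-H_k}\mathbf 1_{\mathcal D}(\eps^{-1/2}u_k)\big]
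\lesssim\gamma_{\eps k}(\mathcal D)\,.
\]
Since $\gamma_{\eps k}$ is even in $a$, this is \eqref{eq:domination}. Item (i) is proved.

\paragraph{The limit on the intermediate timescale.}
Let $k_0=\lfloor t/\eps\rfloor$. By (i), the laws of $(a_1,y_1)(k_0)$ are tight as $\eps\to0$. In the coordinates of Appendix~\ref{app:estimates}, $\gamma_{\eps k_0}\to\gamma_t$ in total variation. So every limit law $\nu$ satisfies $\nu(\mathcal D)\leq\delta+M_\delta\gamma_t(\mathcal D)$ for all open sets $\mathcal D$ and all $\delta>0$. By outer regularity, $\nu$ is absolutely continuous.

Fix $T_2>0$ and consider the steps $k_0\leq j\leq k_0+T_2\eps^{-1/2}$, on the event $\cA$. Let $\hat a_j=(-1)^j\eps^{-1/2}\tilde a_j$ and $\hat v_j=y_1(j)$. Then $\hat a_j=a_1(j)+O(\eps^{1/2}\ell)$. Over these steps, $\Psi$ and $\Sigma$ vary by $O(\eps^{1/2})$. Hence \eqref{eq:atilde}, \eqref{eq:A}, \eqref{eq:Nv} and \eqref{eq:rough} give
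\begin{align*}
\hat a_{j+1}&=\hat a_j+\eps^{1/2}\Psi(t)[\hat v_j]\hat a_j+O\big(\sqrt{\eps\ell}\,\theta^j+\eps\ell^{3/2}\big)\,,\\
\hat v_{j+1}&=\hat v_j+\tfrac12\eps^{1/2}\Psi(t)^*[\Sigma(t)-\hat a_j\hat a_j^\top]+O\big(\sqrt{\eps\ell}\,\theta^j+\eps\ell^{3/2}\big)\,,
\end{align*}
with constants that also depend on $T_2$. This is the Euler scheme for \eqref{eq:lifted} with step $\eps^{1/2}$, up to errors whose sum is $O(\eps^{1/2}\ell^{3/2})$.

The vector field of \eqref{eq:lifted} is polynomial, and its solutions are global by Proposition~\ref{prop:gibbs}. So the scheme converges to the flow, uniformly on $[0,T_2]$ and over bounded sets of starting points. As $\delta$ is arbitrary, the uniform distance on $[0,T_2]$ between the process and the solution of \eqref{eq:lifted} started from $(a_1,y_1)(k_0)$ tends to $0$ in probability. This proves (ii), and shows that every limit is a solution with an absolutely continuous initial law.

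\paragraph{The average.}
The linear map $(a,v)\mapsto(a,\Psi[v])$ is onto $C\times\cU$, so the initial law of $(a_1,\Psi[y_1])$ is absolutely continuous as well. By Proposition~\ref{prop:gibbs}, almost surely, $\langle a_1a_1^\top\rangle_{t_2}$ exists and differs from $\Sigma(t)$ by an element of $\ker K=\ker\Psi^*$. This proves (iii). \qed

\end{document}
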